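# A Short Convergence Proof for Decentralized Zeroth-Order Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider DZOVR, the method of Chen, Chen and Wei for minimizing an average of $n$ stochastic non-convex functions over a network using only function values. Its original analysis rests on twelve lemmas and four coupled error recursions. We give a self-contained proof with three short lemmas and no error recursion. The momentum error and the consensus error are written exactly as outputs of two commuting linear filters, and the triangle inequality does the rest. The resulting theorem has weaker parameter conditions than the original and implies its bound term by term, including the numerical constants. We also recover the $\mathcal O(dn^{-1}\epsilon^{-3})$ sampling complexity.

## 1 Introduction

Suppose that $n$ nodes, each of which communicates only with its neighbors in a graph, are to solve

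$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F_i(x;\xi_i).
$$

When stochastic gradients are available, the GT-HSGD method of Xin, Khan and Kar [10] finds an $\epsilon$-stationary point with $\mathcal O(n^{-1}\epsilon^{-3})$ samples per node. It combines gradient tracking [5, 11] with momentum-based variance reduction [4]. Its analysis derives one-step inequalities for four errors: the averaged momentum error, the local momentum error, the consensus error and the tracking error. These are then summed and substituted into one another.

When only values of $F_i$ are available, gradients can be replaced by two-point estimates; see [8] for the distributed setting. Chen, Chen and Wei [3] introduced DZOVR in this way and proved a bound that loses only a factor $d$ in sampling complexity. Their proof follows the same four recursions and carries the bias of the estimator through them. We know of no other proof of their theorem.

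Gradient tracking without momentum has more economical analyses, and we borrow from them. Nedić, Olshevsky and Shi [7] bound norms of whole sequences and close the loop by a small-gain argument; see also [11]. Alghunaim and Yuan [2] merge the two network errors into one. Koloskova, Lin and Stich [6] unroll the network recursion through explicit matrix powers. The closest work is that of Alghunaim, Cai and Sayed [1] on strongly convex first-order problems. They write the consensus error as an exact convolution, and use the $\ell^2$ norm of its kernel for noise and a weighted $\ell^1$ norm for other inputs. Our Lemmas 1 and 3 use the same device. Unrolling the momentum error is also standard; see, for example, [9]. The aim of this paper is to show that composing the two representations removes most of the work in the analysis of DZOVR.

**Table 1.** The two analyses of DZOVR. The quantities $\theta$ and $\tilde\sigma$ are defined in Section 2.3.

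| | Lemmas | Error recursions | Smoothed objective | Leading network term of the steady-state error |
|---|---|---|---|---|
| Chen, Chen and Wei [3] | 12 | 4 | used | $\mathcal O(d\beta\theta^2\tilde\sigma^2)$ |
| This paper | 3 | 0 | not used | $\mathcal O(\beta^2\theta^2\tilde\sigma^2)$ |

### 1.1 Contributions

We prove a stronger form of [3, Theorem 1]. Three observations make the proof short.

- The network sees only increments of the momentum. Differencing the momentum filter gives an operator of norm at most $2$, whatever the momentum parameter, and this operator commutes with the network filter. Neither the local momentum error nor the tracking error then has to be estimated.
- The finite-difference remainder can be treated as an arbitrary small input. The other input of the momentum filter is an exact martingale difference sequence, so there are no bias cross terms.
- The variance and dissimilarity assumptions are needed only at the averaged iterate, apart from the initial batch. One second-moment estimate serves the whole proof.

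### 1.2 Notation

The Euclidean and spectral norms are written $\|\cdot\|$. For $v=(v_1,\dots,v_n)\in\mathbb R^{nd}$, put

$$
|v|^2=\frac1n\sum_{i=1}^n\|v_i\|^2,\qquad \bar v=\frac1n\sum_{i=1}^n v_i,\qquad \tilde v=v-\bar v .
$$

A vector $y\in\mathbb R^d$ is identified with $(y,\dots,y)$, so $|y|=\|y\|$ and $|\bar v|\le |v|$. Fix a horizon $K\ge1$. Square-integrable random sequences $v=(v^0,\dots,v^{K-1})$ of vectors or scalars carry the Hilbert norm

$$
\|v\|_K^2=\sum_{k=0}^{K-1}\mathbb E|v^k|^2 .
$$

The delay operator $S$ is given by $(Sv)^0=0$ and $(Sv)^k=v^{k-1}$. It satisfies $\|Sv\|_K\le\|v\|_K$ and $S^K=0$. We write $\mathcal F_k$ for the $\sigma$-algebra of the samples drawn before iteration $k$.

### 1.3 Outline

Section 2 recalls the algorithm and states the results, and Section 3 concludes. Appendices A and B prove the main theorem. Appendix C deduces the corollaries.

## 2 Main Results

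### 2.1 Preliminaries

**Zeroth-order estimators.** For a unit vector $u$ and a radius $t>0$, the two-point estimator is

$$
\hat\nabla_t f_i(x;u,\xi)=d\,\frac{F_i(x+tu;\xi)-F_i(x-tu;\xi)}{2t}\,u
=\frac d2\int_{-1}^1\langle\nabla F_i(x+ztu;\xi),u\rangle\,dz\;u .
$$

At $t=0$ the last expression equals $d\langle\nabla F_i(x;\xi),u\rangle u$. If $\nabla F_i(\cdot\,;\xi)$ is $L$-Lipschitz, the integral gives

$$
\|\hat\nabla_t f_i(x;u,\xi)-\hat\nabla_{t'} f_i(x;u,\xi)\|\le\tfrac12 dL|t-t'|\qquad(t,t'\ge0).\tag{1}
$$

For $u$ uniform on the unit sphere, symmetry gives $\mathbb E\,uu^\top=I_d/d$. Hence, for fixed $a\in\mathbb R^d$,

$$
\mathbb E\big[d\langle a,u\rangle u\big]=a,\qquad \mathbb E\big\|d\langle a,u\rangle u\big\|^2=d\|a\|^2.\tag{2}
$$

**Gradient tracking.** For a consensus matrix $W$, define

$$
V=\big(W-\tfrac1n1_n1_n^\top\big)\otimes I_d,\qquad \rho=\|V\|,\qquad \gamma=1-\rho^2 .
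$$

The *network filter* is $H=\sum_{j\ge1}jV^{j+1}S^j$.

**Variance reduction.** For $0<\beta\le1$, the *momentum filter* is

$$
R=\big(I-(1-\beta)S\big)^{-1}=\sum_{j\ge0}(1-\beta)^jS^j .
$$

### 2.2 Algorithm

DZOVR [3] takes deterministic points $x_i^0$, a step size $\alpha>0$, a momentum parameter $\beta$, a batch size $b_0$ and radii $t_k>0$. All directions $u$ are uniform on the unit sphere, and all directions and samples are mutually independent. Node $i$ forms

$$
\begin{aligned}
m_i^0&=\frac1{b_0}\sum_{\ell=1}^{b_0}\hat\nabla_{t_0}f_i(x_i^0;u_{i,\ell}^0,\xi_{i,\ell}^0),\\
m_i^k&=\hat\nabla_{t_k}f_i(x_i^k;u_i^k,\xi_i^k)+(1-\beta)\big(m_i^{k-1}-\hat\nabla_{t_k}f_i(x_i^{k-1};u_i^k,\xi_i^k)\big),\qquad k\ge1 .
\end{aligned}
$$

Starting from $g^0=m^{-1}=0$, the stacked variables are updated for $k\ge0$ by

$$
g^{k+1}=(W\otimes I_d)(g^k+m^k-m^{k-1}),\qquad x^{k+1}=(W\otimes I_d)(x^k-\alpha g^{k+1}).\tag{3}
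$$

### 2.3 Convergence Analysis

We work under the four assumptions of [3]. As there, $f^*=\inf f$ is finite, and $W$ is nonnegative with positive diagonal.

**Assumption 1.** $W$ is primitive and doubly stochastic.

**Assumption 2.** The gradients of $f_i$ and of almost every $F_i(\cdot\,;\xi_i)$ are $L$-Lipschitz.

**Assumption 3.** For all $i$ and $x$, the vector $\nabla F_i(x;\xi_i)$ has mean $\nabla f_i(x)$, and
$$\mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma_0^2\|\nabla f_i(x)\|^2+\sigma_1^2 .$$

**Assumption 4.** For all $i$ and $x$,
$$\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_2^2\|\nabla f(x)\|^2+\sigma_3^2 .$$

**Remark 1.** The stochastic, positive semidefinite matrix $W^\top W$ dominates $(\min_i w_{ii})W$ entrywise, so it is primitive. The Perron–Frobenius theorem then gives $\rho<1$.

The problem data enter the bound through

$$
\begin{gathered}
\Delta=f(\bar x^0)-f^*,\qquad G_0^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x_i^0)\|^2,\qquad \nu^2=(1+\sigma_0^2)G_0^2+\sigma_1^2,\\
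A=(1+\sigma_0^2)(1+\sigma_2^2),\qquad \tilde\sigma^2=(1+\sigma_0^2)\sigma_3^2+\sigma_1^2 .
\end{gathered}
$$

We also set

$$
\theta^2=\frac{2\alpha^2dL^2\rho^4}{\gamma^3},\qquad \kappa=\frac{64d}{n\beta}+768\,\theta^2,\qquad \Gamma=\theta G_0+L\sqrt{d/\gamma}\;|\tilde x^0| .
$$

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that*

$$
\alpha\le\min\Big\{\frac1{2L},\frac{\gamma^2}{48\sqrt d\,L\rho^2}\Big\},\qquad \frac{64\alpha^2dL^2}{n}\le\beta\le1,\qquad \kappa\beta^2A\le1,\tag{4}
$$

*where the second bound on $\alpha$ is void if $\rho=0$. Then for every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2\le
\frac{4\Delta}{\alpha K}+\frac{\kappa\nu^2}{b_0K}+\frac{432\,\Gamma^2}{\beta K}+\frac{48d^2L^2}{\beta^2K}\sum_{k=0}^{K-1}t_k^2+\kappa\beta^2\tilde\sigma^2 .\tag{5}
$$

The proof is in Appendix B. The next statement is [3, Theorem 1] with its unneeded restrictions on $\alpha$ and $\beta$ omitted. We abbreviate $\lambda=\alpha^2dL^2\rho^4/\gamma^4$. The quantities called $\|\nabla f(x^0)\|^2$, $e_m$ and $e_g$ in [3] are $nG_0^2$, $ne$ and $2n\rho^2(e+G_0^2)$ here.

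**Corollary 1.** *Let Assumptions 1–4 hold and let the nodes share their initial point. Put*

$$
c_1=\frac{64dA}{n}+48+3277000\lambda dA,\qquad c_2=\alpha^2dL^2\Big(\frac{72}n+4292000\lambda\Big).
$$

*Suppose that $\alpha\le\min\{\frac1{2L},\frac{\gamma^2}{284\sqrt dL\rho^2}\}$, that $4c_2\le\beta\le\min\{1,\frac1{4c_1}\}$, and that $\sum_{k=0}^Kt_k^2\le\beta^2M_t/d^4$. Then*

$$
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2\le{}&\frac{4\Delta}{\alpha K}+\frac{192d\nu^2+48G_0^2}{b_0\beta K}+\Big(\frac{24d^2+48}{b_0}+16\Big)\frac{L^2t_0^2}{\beta K}\\
&+\frac{37120\lambda\gamma(e+G_0^2)}{\beta K}+\frac{335000\lambda e}{K}+\Big(208+\frac{5800000\lambda\beta}{d}\Big)\frac{L^2M_t}{K}\\
&+\beta d\Big(\frac{256}n+1044000\lambda\gamma+12064000\lambda\beta\Big)(1+\sigma_0^2)\sigma_3^2\\
&+\beta d\Big(\frac{64}n+232000\lambda\gamma+2726000\lambda\beta\Big)\sigma_1^2,
\end{aligned}\tag{6}
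$$

*where $e=\big(24d\nu^2+6G_0^2+(3d^2+6)L^2t_0^2\big)/b_0+2L^2t_0^2$.*

**Remark 2.** A shared initial point is not listed in [3, Theorem 1]. It is used in Lemma 11 of that paper, and (6) is false without it.

To see this, take $d=1$, $n=3$, $F_i(x)=f_i(x)=1-\cos x$, $W=\frac14(I+1_31_3^\top)$ and $x^0=(2\pi,2\pi,-4\pi)$. Then $\Delta$, $G_0$ and all the $\sigma_j$ vanish. Fix $K=3$ and any admissible $\alpha,\beta$. As the radii and $M_t$ tend to zero, so does the right side of (6). However, $x^1=(\frac\pi2,\frac\pi2,-\pi)$ and $\bar x^2=-\frac{2\alpha}3\frac{\sin t_1}{t_1}$, so the left side tends to $\frac13\sin^2\frac{2\alpha}3>0$. Theorem 1 covers arbitrary initial points through the second term of $\Gamma$.

**Corollary 2.** *Let Assumptions 1–4 hold and let the nodes share their initial point. Choose the parameters of [3, Corollary 1]:*

$$
\alpha=\frac{n^{2/3}}{100Ld^{2/3}K^{1/3}},\quad \beta=\frac{n^{1/3}}{d^{1/3}K^{2/3}},\quad b_0=\lceil d^{2/3}(nK)^{1/3}\rceil,\quad t_k=\frac{\beta}{d^2(k+1)^{1/4}} .
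$$

*Then, as $K\to\infty$ with the problem and the network fixed,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2\le\big(400L\Delta+65\nu^2+64\tilde\sigma^2\big)\Big(\frac d{nK}\Big)^{2/3}+\mathcal O\Big(\frac1K\Big).
$$

**Remark 3.** The leading term does not depend on $W$. For small $\epsilon$ it gives $\mathcal O(dn^{-1}\epsilon^{-3})$ queries per node. These radii force $M_t\ge\sqrt K$, so direct substitution into (6) yields only $\mathcal O(K^{-1/2})$. Appendix C supplies the extra step. That step is unnecessary for radii such as $t_k=\beta/(d^2(k+1))$.

## 3 Conclusion

The convergence theorem for DZOVR follows from one second-moment estimate, the gains of two commuting filters, and the descent inequality. The argument also shrinks the leading network term of the steady-state error by a factor of order $\beta/d$. It relies on $\alpha$, $\beta$ and $W$ being constant in time, since otherwise the filters need not commute.

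## A Useful Lemmas

The hypotheses of Theorem 1 are in force throughout. By (1), Assumptions 2 and 3 and induction on $k$, all iterates are square integrable. Every norm below is therefore finite.

Call a sequence $v$ *uncorrelated* if $\mathbb E[v^k(v^l)^\top]=0$ whenever $k\ne l$. Martingale difference sequences are uncorrelated, and so are sequences supported at time $0$.

**Lemma 1 (Filter gains).** *Let $B=\sum_{j\ge0}B_jS^j$ with deterministic matrices $B_j$. Then*

$$
\|Bv\|_K\le\Big(\sum_j\|B_j\|\Big)\|v\|_K .
$$

*If $v$ is uncorrelated, the factor can be replaced by $\big(\sum_j\|B_j\|^2\big)^{1/2}$.*

*Proof.* The term $B_jS^jv$ has norm at most $\|B_j\|\,\|v\|_K$. If $v$ is uncorrelated, these terms are pairwise orthogonal. ∎

For $R$, the two factors are at most $1/\beta$ and $1/\sqrt\beta$. For $H$, they are at most

$$
h_1=\sum_{j\ge1}j\rho^{j+1}=\frac{\rho^2}{(1-\rho)^2}\le\frac{4\rho^2}{\gamma^2},\qquad
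h_2=\Big(\sum_{j\ge1}j^2\rho^{2j+2}\Big)^{1/2}=\frac{\rho^2\sqrt{1+\rho^2}}{\gamma^{3/2}} .
$$

The definition of $\theta$ and the step-size condition in (4) give

$$
\alpha\sqrt dL\,h_1\le\tfrac1{12},\qquad \alpha\sqrt dL\,h_2\le\theta\le\tfrac1{12}.\tag{7}
$$

The proof has three unknowns,

$$
G=\|\nabla f(\bar x)\|_K,\qquad M=\|\bar m\|_K,\qquad X=\|\tilde x\|_K .
$$

We abbreviate

$$
D=2X+\alpha M,\qquad Q^2=\frac{\nu^2}{b_0}+\beta^2(AG^2+K\tilde\sigma^2).
$$

Averaging (3) over the nodes gives $\bar g^{k+1}=\bar m^k$, and hence $\bar x^{k+1}=\bar x^k-\alpha\bar m^k$. Put $\delta^0=0$, and for $k\ge1$ put

$$
\delta^k=|x^k-\bar x^k|+|x^{k-1}-\bar x^k|\le|\tilde x^k|+|\tilde x^{k-1}|+\alpha\|\bar m^{k-1}\| .
$$

Then $\|\delta\|_K\le D$. Finally, let $p^k=(\nabla f_i(x_i^k))_{i=1}^n$.

**Lemma 2 (Momentum).** *There is a decomposition*

$$
m=p+R(\zeta+r)\tag{8}
$$

*in which $|r^k|\le dLt_k$, and $\zeta$ is a martingale difference sequence satisfying*

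$$
\|\bar\zeta\|_K=\frac{\|\zeta\|_K}{\sqrt n},\qquad \|\zeta\|_K\le\sqrt d\,(Q+LD).\tag{9}
$$

*Proof.* For $k\ge1$, let

$$
a_i^k=\nabla F_i(x_i^k;\xi_i^k)-(1-\beta)\nabla F_i(x_i^{k-1};\xi_i^k).
$$

By (1) with $t'=0$,

$$
m_i^k-(1-\beta)m_i^{k-1}=d\langle a_i^k,u_i^k\rangle u_i^k+r_i^k,\qquad\|r_i^k\|\le dLt_k .
$$

By (2), the first term on the right has mean $p_i^k-(1-\beta)p_i^{k-1}$ given $\mathcal F_k$. Let $\zeta_i^k$ be its deviation from this mean. Likewise, write $m_i^0=p_i^0+\zeta_i^0+r_i^0$, where $p_i^0+\zeta_i^0$ is the initial batch average taken at radius $0$, so that $\mathbb E\zeta_i^0=0$ and $\|r_i^0\|\le dLt_0$. Then $(I-(1-\beta)S)(m-p)=\zeta+r$, which is (8).

Given $\mathcal F_k$, the vectors $\zeta_1^k,\dots,\zeta_n^k$ are centered and independent. This proves the equality in (9).

For the inequality, (2) and Assumption 3 give $\mathbb E|\zeta^0|^2\le d\nu^2/b_0$, and $\mathbb E|\zeta^k|^2\le d\,\mathbb E|a^k|^2$ for $k\ge1$. Let $y^k=(\nabla F_i(\bar x^k;\xi_i^k))_{i=1}^n$. Moving both arguments in $a_i^k$ to $\bar x^k$ and using Assumption 2, we get

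$$
|a^k|\le\beta|y^k|+L\delta^k .
$$

Since $\frac1n\sum_i\|\nabla f_i\|^2=\|\nabla f\|^2+\frac1n\sum_i\|\nabla f_i-\nabla f\|^2$, Assumptions 3 and 4 give

$$
\mathbb E|y^k|^2\le A\,\mathbb E\|\nabla f(\bar x^k)\|^2+\tilde\sigma^2 .
$$

The triangle inequality for $\|\cdot\|_K$ now yields

$$
\frac{\|\zeta\|_K}{\sqrt d}\le\Big(\frac{\nu^2}{b_0}+\beta^2\sum_{k=1}^{K-1}\mathbb E|y^k|^2\Big)^{1/2}+L\|\delta\|_K\le Q+LD.\qquad∎
$$

**Lemma 3 (Consensus).** *With $r$ as in Lemma 2,*

$$
LX\le\frac{\alpha LM}2+4\theta Q+\frac{2\Gamma+\|r\|_K/3}{\sqrt d}.\tag{10}
$$

*Proof.* Subtracting averages in (3) gives $\tilde g^{k+1}=V(\tilde g^k+m^k-m^{k-1})$ and $\tilde x^{k+1}=V(\tilde x^k-\alpha\tilde g^{k+1})$. Unrolling both identities,

$$
\tilde x^k=V^k\tilde x^0-\alpha\sum_{j=1}^kjV^{j+1}(m^{k-j}-m^{k-j-1})=V^k\tilde x^0-\alpha\big(H(I-S)m\big)^k .
$$

Consider the operator

$$
T=(I-S)R=I-\beta SR .
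$$

Its norm is at most $2$, because the norm of $R$ is at most $1/\beta$. It commutes with $H$, because it is a polynomial in $S$ with scalar coefficients. Hence (8) gives

$$
H(I-S)m=H(I-S)p+TH\zeta+THr .
$$

The entry of $(I-S)p$ at time $0$ has norm $G_0$. Its entry at time $k\ge1$ has norm at most $L|x^k-x^{k-1}|\le L\delta^k$. Apply Lemma 1 with the factor $h_2$ to the entry at time $0$ and to $\zeta$, and with the factor $h_1$ to the remaining inputs. Since $\sum_k\rho^{2k}\le1/\gamma$, we obtain

$$
X\le\frac{|\tilde x^0|}{\sqrt\gamma}+\alpha h_2\big(G_0+2\|\zeta\|_K\big)+\alpha h_1\big(LD+2\|r\|_K\big).
$$

Multiplying by $L$ and using (7) and (9),

$$
LX\le\frac{\Gamma+\|r\|_K/6}{\sqrt d}+2\theta Q+\Big(2\theta+\frac1{12}\Big)LD .
$$

The last term is at most $LD/4=LX/2+\alpha LM/4$. Rearranging gives (10). ∎

## B Proof of Theorem 1

Let $Y=\|\bar m-\nabla f(\bar x)\|_K$. We start from the usual descent inequality, as in [3, 10]. Smoothness and $\bar x^{k+1}=\bar x^k-\alpha\bar m^k$ give

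$$
f(\bar x^{k+1})\le f(\bar x^k)-\frac\alpha2\Big(\|\nabla f(\bar x^k)\|^2+(1-\alpha L)\|\bar m^k\|^2-\|\bar m^k-\nabla f(\bar x^k)\|^2\Big).
$$

Take expectations, sum over $k<K$ and use $\alpha L\le\frac12$:

$$
G^2+\frac{M^2}2\le\frac{2\Delta}\alpha+Y^2.\tag{11}
$$

To bound $Y$, put

$$
s=\sqrt{\frac d{n\beta}},\qquad \tau=\max\Big\{\|Rr\|_K,\ \frac{\|r\|_K}{\sqrt\beta}\Big\}.
$$

Averaging (8) gives $\bar m=\bar p+R\bar\zeta+R\bar r$, and smoothness gives $\|\bar p-\nabla f(\bar x)\|_K\le LX$. By Lemma 1 and (9),

$$
Y\le LX+\frac{\|\zeta\|_K}{\sqrt{n\beta}}+\tau\le(1+2s)LX+s\alpha LM+sQ+\tau .
$$

Insert (10), and use $1+2s\le3\sqrt{d/\beta}$ on its last term:

$$
Y\le\Big(\frac12+2s\Big)\alpha LM+(s+8s\theta+4\theta)Q+\frac{6\Gamma}{\sqrt\beta}+2\tau .
$$

By (4) and (7), we have $\alpha L\le\frac12$, $s\alpha L\le\frac18$ and $8\theta\le1$. Therefore

$$
Y\le\frac M2+2(s+2\theta)Q+\frac{6\Gamma}{\sqrt\beta}+2\tau .
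$$

Square this using $(z_1+z_2+z_3+z_4)^2\le2z_1^2+6(z_2^2+z_3^2+z_4^2)$. Since $\kappa-48(s+2\theta)^2=16(s-6\theta)^2\ge0$, we get

$$
Y^2\le\frac{M^2}2+\frac{\kappa Q^2}2+\frac{216\,\Gamma^2}\beta+24\tau^2 .
$$

Substitute this into (11). The terms $M^2/2$ cancel. The part of $\kappa Q^2/2$ that involves $G$ is $\kappa\beta^2AG^2/2$, which is at most $G^2/2$ by (4). Moving it to the left and doubling gives

$$
G^2\le\frac{4\Delta}\alpha+\frac{\kappa\nu^2}{b_0}+\frac{432\,\Gamma^2}\beta+48\tau^2+K\kappa\beta^2\tilde\sigma^2.\tag{12}
$$

Finally, $\tau\le\|r\|_K/\beta\le dL\|t\|_K/\beta$ by Lemmas 1 and 2. Dividing by $K$ proves (5). ∎

## C Proofs of the Corollaries

We use two facts. First, $\theta^2=2\lambda\gamma$. Second, (4) implies $768\,\theta^2\le 1536/48^2<1$, and hence $\kappa\le65d/\beta$.

**Proof of Corollary 1.** The conditions on $\alpha$ in (4) are immediate. Those on $\beta$ follow from $\beta\ge4c_2\ge288\alpha^2dL^2/n$ and

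$$
\kappa\beta^2A=\beta\Big(\frac{64dA}n+1536\lambda\gamma\beta A\Big)\le\beta c_1\le\frac14 .
$$

So Theorem 1 applies, with $\Gamma=\theta G_0$. The first terms of (5) and (6) agree. The other four terms of (5) satisfy

$$
\begin{aligned}
\frac{\kappa\nu^2}{b_0K}&\le\frac{65d\nu^2}{b_0\beta K},&
\frac{432\,\Gamma^2}{\beta K}&=\frac{864\lambda\gamma G_0^2}{\beta K},\\
\frac{48d^2L^2}{\beta^2K}\sum_{k<K}t_k^2&\le\frac{48L^2M_t}{K},&
\kappa\beta^2\tilde\sigma^2&\le\beta d\Big(\frac{64}n+1536\lambda\gamma\Big)\tilde\sigma^2 .
\end{aligned}
$$

These are bounded, in order, by the second term of (6), its fourth term, its sixth term, and the sum of its last two terms. ∎

**Proof of Corollary 2.** Here $\beta=10^4\alpha^2dL^2/n$ and $\theta^2=\mathcal O(\beta)$, while $\alpha,\beta\to0$. Thus (4) holds for large $K$, and (12) applies. With $\omega=(d/(nK))^{2/3}$,

$$
\frac{4\Delta}{\alpha K}=400L\Delta\,\omega,\qquad \frac{\kappa\nu^2}{b_0K}\le65\nu^2\omega,\qquad \kappa\beta^2=64\omega+\mathcal O(K^{-2}),\qquad \frac{\Gamma^2}\beta=\mathcal O(1).
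$$

It remains to prove $\tau=\mathcal O(1)$. We do so by showing that the conditional mean of $r$ nearly telescopes.

Let $\phi_t(x)$ be the stacked bias, with blocks $\mathbb E_{u,\xi}\hat\nabla_tf_i(x_i;u,\xi)-\nabla f_i(x_i)$. By (1) and (2), $\phi_0=0$ and $|\phi_t(x)-\phi_{t'}(x)|\le dL|t-t'|$. Put $\psi^k=\phi_{t_k}(x^k)$ and $\hat r^k=\mathbb E[r^k\mid\mathcal F_k]$. Then $\hat r^0=\psi^0$, and for $k\ge1$,

$$
\hat r^k=\phi_{t_k}(x^k)-(1-\beta)\phi_{t_k}(x^{k-1})=\psi^k-(1-\beta)\psi^{k-1}+w^k,\qquad |w^k|\le dL(t_{k-1}-t_k).
$$

With $w^0=0$, this says that

$$
Rr=R(r-\hat r)+\psi+Rw .
$$

The sequence $r-\hat r$ is a martingale difference sequence of norm at most $\|r\|_K\le dL\|t\|_K$. Also $\|\psi\|_K\le dL\|t\|_K$, and $\|w\|_K\le dLt_0$ because the radii decrease. Since $t_0=\beta/d^2$ and $\|t\|_K^2\le2\beta^2\sqrt K/d^4$, Lemma 1 gives

$$
\tau\le\frac{2dL\|t\|_K}{\sqrt\beta}+\frac{dLt_0}\beta\le\frac Ld\Big(2\big(2\beta\sqrt K\big)^{1/2}+1\Big).
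$$

This is bounded, because $\beta\sqrt K\to0$. ∎
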